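\documentclass{article}
\usepackage{amssymb,amsmath,amsthm,dsfont,natbib}
\usepackage[margin=3cm]{geometry}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bL}{\mathbf{L}^*}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bphi}{\boldsymbol\phi}
\newcommand{\btau}{\boldsymbol\tau}
\newcommand{\rP}{\mathrm{P}}
\newcommand{\rQ}{\mathrm{Q}}
\newcommand{\rE}{\mathrm{E}}

\title{Cluster extent inference without a ceiling: rate-optimal true discovery proportions at unchanged thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cluster extent inference declares a connected set of supra-threshold voxels significant if it has more than $k$ voxels. \citet{GG} added simultaneous lower confidence bounds for the true discovery proportion (TDP) of every region. In $d$ dimensions their bound never exceeds $dk^{-1/d}$, however strong the signal, and they argued that any method retaining the classic findings has a similar ceiling. We remove this ceiling for Gaussian and related null fields. With the same thresholds and the same confidence level, we obtain a bound that is never smaller than theirs and that certifies all but $O(k+|\partial C|)$ voxels of every supra-threshold cluster $C$, where $\partial C$ is its boundary. The TDP bound of a large, compact cluster therefore tends to one. The additional calculation takes linear time. We show that the number of uncertified voxels is optimal in the worst case, up to a constant that depends on neither the mask nor the thresholds. For permutations we prove that the construction is asymptotically valid, and that exchangeability alone permits no exact improvement of the full closed testing procedure of Goeman et al., apart from ties.
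\end{abstract}

\section{Introduction}

A functional Magnetic Resonance Imaging (fMRI) study produces a $z$-score for each of several hundred thousand voxels. A standard analysis keeps the voxels with a score above a threshold $z$, groups them into connected clusters, and reports the clusters of more than $k$ voxels. The extent threshold $k$ is calibrated by a random field model \citep{Friston} or by permutations \citep{Hayasaka}. The conclusion is that each reported cluster contains at least one active voxel.

\citet{GG} showed that the same analysis supports a quantitative conclusion. With probability at least $1-\alpha$ there is no connected set of $k+1$ inactive supra-threshold voxels. The active voxels must then cut each cluster into pieces of size at most $k$, and the smallest such cut gives a lower bound for the true discovery proportion (TDP). This bound is positive for every significant cluster. It has three drawbacks.
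\begin{enumerate}
\item \emph{It has a ceiling.} A thin honeycomb of voxels suffices to cut any cluster, so the TDP bound is at most $dk^{-1/d}$ in $d$ dimensions.
\item \emph{It forces a choice between detection and quantification.} A high TDP requires a small $k$, and hence a high $z$.
\item \emph{It is hard to calculate.} Users must choose between a conservative shortcut and a heuristic without error control.
\end{enumerate}
Those authors argue in their Section 7.1 that the first drawback is shared by every method that gives a positive TDP to all significant clusters. (We use the numbering of the arXiv version of their paper.)

In this paper we show that all three drawbacks can be avoided under a random field model. Without changing $z$, $k$ or $\alpha$, we construct a simultaneous bound that is at least as large as theirs for every region and every data set. For each supra-threshold cluster $C$ it gives
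\begin{equation}\label{eq intro}
\mathrm{TDP}(C)\ \geq\ 1-\mathrm{const}\cdot\frac{k+1+p^{1/(2d)}\,|\partial C|}{|C|},
\end{equation}
where $p$ is the probability that an inactive voxel exceeds $z$. Theorem \ref{thm main} gives the precise rate, and Theorem \ref{thm optimal} shows that no valid method has a better one.

TDP bounds for neuroimaging have also been derived from the Simes test \citep{Rosenblatt}, from calibrated versions of it \citep{Andreella,Blain}, compared by \citet{Peyrouset}, and from sum tests \citep{Vesely}. These have no ceiling, but they may give a TDP of zero to a significant cluster. Dividing $\alpha$ between such a method and cluster inference generally raises $k$, so that clusters are again lost. \citet{Tran} and \citet{Clerico} improve TDP bounds by working out their logical consequences. They also show that this leaves closed testing procedures unchanged, so it cannot improve the bound of \citet{GG}.

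Our construction starts from the observation that a honeycomb of active voxels would leave no room for a large null cluster. The part of $\alpha$ that was reserved for null clusters at that location would be unused, and we can spend it on testing whether the honeycomb explains the data. Passing on an unused level is the principle of parallel gatekeeping \citep{Dmitrienko} and of the inheritance procedure \citep{Finos}, and our validity proof uses the monotonicity argument of sequential rejection \citep{GS10}. What we add is that unmodified cluster inference releases part of its level, and that a single significant cluster already releases enough to attain the optimal rate. To spend this level we use e-values \citep{Vovk}, together with the contour counting of \citet{Peierls} on a coarsened lattice, as in \citet{Fisher}.

\section{Motivating example}\label{sec example}

\citet{GG} analyze a working memory experiment with $z=3.1$, so that $p\approx0.001$. Random field theory gives $k=32$, and their heuristic assigns TDPs between 44\% and 51\% to the four largest clusters, of 6652 to 8870 voxels. With this $k$ their bound cannot exceed $37/64\approx58\%$ for any region.

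The following calculation has inputs of a similar size. They are assumed, not estimated from those data. Take a cluster of 9000 voxels inside a $40\times40\times40$ box, in an image of $91\times109\times91$ voxels. Let $p=0.001$, and let the largest eigenvalue of the noise correlation matrix be at most 54, which corresponds to Gaussian smoothing with a full width at half maximum of about 2.5 voxels. A share of $\alpha=0.05$ proportional to volume would be about $0.002$ for this cluster. If the released level is only $10^{-6}$, Lemma \ref{lem window} below gives a TDP of 88\%. If it is $10^{-12}$, the TDP is still 85\%. In both cases all classic findings are retained.

\section{Classic cluster inference}

We keep close to the notation of \citet{GG}, with random quantities in boldface.

\subsection{Voxels and clusters}

The mask $M\subset\mathbb Z^d$, with $d\geq2$, consists of $m$ voxels. Distances are taken in the maximum norm, and voxels at distance 1 are neighbors. A \emph{cluster} is a finite, non-empty, connected voxel set. The \emph{components} of a set $V$ are its maximal connected subsets, and $\chi_V$ is the size of the largest one, with $\chi_\emptyset=0$. The \emph{boundary} $\partial V$ consists of all voxels of $\mathbb Z^d\setminus V$ with a neighbor in $V$.

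\subsection{Null hypotheses and the reference field}

We observe scores $(\mathbf z_v)_{v\in M}$ and the supra-threshold set $\bZ=\{v\in M\colon\mathbf z_v>z\}$. Each $\rP$ in the model $\Omega$ specifies the distribution of the data and a set $N_\rP\subseteq M$ of inactive voxels. The hypothesis $H_W$ states that $W\subseteq N_\rP$. Fix $0<\alpha<1/2$. We call a bound $\ba$ \emph{valid} if, for all $\rP\in\Omega$,
\[
\rP\big(\ba(V)\leq|V\setminus N_\rP|\text{ for all }V\subseteq M\big)\geq1-\alpha .
\]
The corresponding TDP bound is $\ba(V)/|V|$. Until Section \ref{sec perm} we make the following assumption.
\begin{description}
\item[(A1)] There is a reference field $(\mathbf z_v^*)_{v\in M}$, with law $\rQ$, such that under every $\rP\in\Omega$ the vector $(\mathbf z_v)_{v\in N_\rP}$ is distributed as $(\mathbf z^*_v)_{v\in N_\rP}$.
\end{description}
Nothing is assumed about the active voxels. With $\bZ^*=\{v\in M\colon\mathbf z_v^*>z\}$, the extent threshold is any integer $k\geq0$ for which
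\begin{equation}\label{eq k}
\alpha_0:=\rQ(\chi_{\bZ^*}>k)\leq\alpha .
\end{equation}
Our results do not need strict inequality in (\ref{eq k}). For explicit bounds we add a second assumption, which covers non-degenerate Gaussian, $t$-, $\chi^2$- and $F$-fields, stationary or not.
\begin{description}
\item[(A2)] We have $\mathbf z_v^*=\psi(\boldsymbol\xi_{1v},\ldots,\boldsymbol\xi_{\nu v})$ for a measurable $\psi$ and independent $N(0,\Sigma)$ fields $\boldsymbol\xi_1,\ldots,\boldsymbol\xi_\nu$. The correlation matrix $\Sigma$ has its eigenvalues in $[\lambda,\Lambda]$, where $0<\lambda\leq1\leq\Lambda$, and $p=\rQ(\mathbf z^*_v>z)\in(0,1/4]$.
\end{description}

\subsection{The separator bound}

Let $s_k(V)=\min\{|R|\colon\chi_{V\setminus R}\leq k\}$, which is additive over the components of $V$. Theorem 1 of \citet{GG} states that
\[
\check\ba(V)=s_k(V\cap\bZ)
\]
is valid. Their Theorem 5 gives the shortcut $\underline\ba(V)=\sum_C\check s_k(C)$, summed over the components $C$ of $V\cap\bZ$. Here $\check s_k(C)\leq s_k(C)$ is a non-negative bound that takes $O(|C|^{1+1/d})$ time.

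The ceiling is their Lemma 8. Put $j=\lfloor k^{1/d}\rfloor$ and delete every $(j+1)$th hyperplane in each coordinate direction, with uniformly random offsets. The remaining components have at most $k$ voxels, so for $k\geq1$
\begin{equation}\label{eq ceiling}
s_k(V)\leq\Big\{1-\Big(\frac j{j+1}\Big)^d\Big\}|V|\leq dk^{-1/d}|V| .
\end{equation}

\section{Closed testing with a released level}

We now construct a closed testing procedure that improves on $\check\ba$. All proofs are in Appendix \ref{app}.

\subsection{Weights}

Let $\bL$ be the union of the components of $\bZ^*$ with more than $k$ voxels. For $v\in M$ and $Y\subseteq M$ define, with $0/0=0$,
\begin{equation}\label{eq w}
w_v(Y)=\frac{\alpha-\alpha_0}m+\rE_\rQ\bigg[\frac{\mathds1\{v\in\bL\subseteq Y\}}{|\bL|}\bigg].
\end{equation}
The \emph{weight} of voxel $v$ is $\bw_v=w_v(\bZ)$. We write $\bw=(\bw_v)_{v\in M}$ and $\bw(V)=\sum_{v\in V}\bw_v$, and we call $\bw(M)\leq\alpha$ the \emph{released level}. In words, if all significant clusters of a null image fall inside the observed set $\bZ$, then the probability of that image is shared among the voxels of those clusters.

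\subsection{Local test}

A \emph{second stage} is a family of tests $\btau_W(w)\in\{0,1\}$, for $W\subseteq M$ and $w\in[0,\infty)^M$. We require that $\btau_W(w)$ uses only the scores in $W$, is non-decreasing in $w$, equals 0 for $W=\emptyset$, and satisfies, for every fixed $w$,
\begin{equation}\label{eq second}
\rQ\big(\btau_W(w)=1\big)\leq\sum_{v\in M}w_v .
\end{equation}
One example is the weighted Bonferroni test. For another, let $\mathbf e_v(W)\geq0$, $v\in M$, be functions of the scores in $W$ with $\rQ$-expectation at most 1. By Markov's inequality,
\begin{equation}\label{eq etest}
\btau_W(w)=\mathds1\Big\{W\neq\emptyset\text{ and }\sum_{v\in M}w_v\,\mathbf e_v(W)\geq1\Big\}
\end{equation}
is a second stage. Given any second stage, our local test of $H_W$ is
\[
\bphi_W=\max\big\{\mathds1\{\chi_{W\cap\bZ}>k\},\ \btau_W(\bw)\big\}.
\]
The weights depend on the same data as the test, including the scores of active voxels. The test nevertheless keeps its level.

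\begin{lemma}\label{lem local}
If $W\subseteq N_\rP$, then $\rP(\bphi_W=1)\leq\alpha$. This remains true if the expectation in (\ref{eq w}) is replaced by an average over simulations from $\rQ$ that are independent of the data.
\end{lemma}

\subsection{True discovery proportions}

We convert the local tests to a bound by the method of \citet{Genovese} and \citet{GS11}.

\begin{theorem}\label{thm general}
For every second stage, the bound
\[
\hat\ba(V)=\min\{|V\setminus W|\colon W\subseteq M,\ \bphi_W=0\}
\]
is valid, and $\hat\ba(V)\geq\check\ba(V)$ for all $V\subseteq M$ and all data.
\end{theorem}

The second stage that never rejects gives $\hat\ba=\check\ba$.

\subsection{The size of the released level}

The gain in Theorem \ref{thm general} depends on the weights. We first show that, deep inside the supra-threshold set, almost all of $\alpha$ can be used a second time.

\begin{lemma}\label{lem deep}
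Let $(\boldsymbol\eta_y)_{y\in\mathbb Z^d}$ be independent real random variables, and suppose that each $\mathbf z^*_v$ is a function of the $\boldsymbol\eta_y$ with $y$ within distance $\rho$ of $v$. Let $D_v$ be the part of $M$ within distance $2k+2\rho$ of $v$. Then the constants $w_v^\circ=w_v(D_v)$ have sum at least $\alpha-\alpha^2$, and $\bw_v\geq w^\circ_v$ whenever $D_v\subseteq\bZ$.
\end{lemma}

For example, after cluster inference at level $0.05$, such voxels may also be tested individually, with the thresholds of a weighted Bonferroni procedure of total level $0.0475$. Our main result needs much less weight than this, but needs it for clusters of any shape.

\begin{lemma}\label{lem omega}
Under (A2), every cluster $C\subseteq\bZ$ with $|C|>k$ has
\[
\bw(C)\geq\omega:=\big\{p(1-p)^{3^d}\big\}^{(k+1)/\lambda}(1-\alpha)^{\Lambda/\lambda}.
\]
\end{lemma}

The number $\omega$ is very small, but only its logarithm will matter.

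\section{Calculating true discovery proportions}

In this section we assume (A2), and we choose second stages for which $\hat\ba$ has an explicit shortcut. Both are built from the tempered likelihood ratio
\begin{equation}\label{eq t}
\mathbf t_q(S)=\Big(\frac qp\Big)^{|S\cap\bZ|/\Lambda}\Big(\frac{1-q}{1-p}\Big)^{|S\setminus\bZ|/\Lambda},\qquad S\subseteq M,\quad p<q<1 .
\end{equation}
Its $\rQ$-expectation is at most 1, by an inequality of \citet{Chen} that we state in Appendix \ref{app gauss}.

\subsection{Fixed windows}

The simplest choice counts supra-threshold voxels in a fixed family $\mathcal U$ of windows, in the spirit of the spatial reference families of \citet{Durand}.

\begin{lemma}\label{lem window}
Use (\ref{eq etest}) with $\mathbf e_v(W)=|\mathcal U|^{-1}\sum_{U\in\mathcal U}\mathbf t_q(W\cap U)$ for all $v$. Then, for all $U\in\mathcal U$ and $V\subseteq U\cap\bZ$,
\[
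\hat\ba(V)\geq|V|-\frac{\Lambda\log\{|\mathcal U|/\bw(M)\}+|U\setminus\bZ|\log\{(1-p)/(1-q)\}}{\log(q/p)} .
\]
\end{lemma}

In Section \ref{sec example} we took $q=0.02$ and let $\mathcal U$ consist of all boxes in the image, fewer than $1.06\cdot10^{11}$. With $|U\setminus\bZ|\leq55000$, the subtracted term is below 1060 if $\bw(M)=10^{-6}$ and below 1309 if $\bw(M)=10^{-12}$.

\subsection{Block covers}

A box is a poor fit to a curved or branching cluster, so we next let the window follow the cluster. Let
\[
\mathcal R=\{r\in\{1,2,4,\ldots\}\colon pr^d\leq1/4\},\qquad x_r=\log\frac1{2pr^d}\geq\log2 .
\]
For $r\in\mathcal R$ we divide space into \emph{blocks} $ry+\{0,\ldots,r-1\}^d$ and identify each block with its index $y\in\mathbb Z^d$. The blocks that meet a cluster $C$ form a cluster $C_r\subset\mathbb Z^d$. We measure the cost of this cover by
\[
g_r(C)=|\partial C_r|+|C_r|-|C|/r^d,
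\]
which is its boundary plus its excess volume, both counted in blocks. For $\gamma>0$ put
\begin{equation}\label{eq u}
u(C,\gamma)=\min_{r\in\mathcal R}\frac{2\Lambda}{x_r}\Big\{c\,g_r(C)+\log\frac{|\mathcal R|}\gamma\Big\},\qquad c=\log(44\cdot9^d\Lambda),
\end{equation}
and let $u(C,0)=\infty$.

\begin{lemma}\label{lem cover}
There is a second stage, depending on the data only through $\bZ$, for which $\bphi_W=0$ implies that $|W\cap C|\leq u(C,\bw(C))$ for every cluster $C\subseteq\bZ$.
\end{lemma}

A cover may have many holes, and a union bound over all covers would pay an extra logarithmic factor for their positions. The proof avoids this by locating a hole through the voxels of $W$ that lie in it. The second stage appears only in that proof and is never evaluated. The next lemma relates the cost of a cover to the boundary of the cluster.

\begin{lemma}\label{lem geometry}
For every cluster $C$, we have $g_r(C)\leq5^d+(d+5)5^{d-1}|\partial C|/r$.
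\end{lemma}

\subsection{A lower bound}

The rate of our procedure is
\[
\Delta(b)=\min_{r\in\mathcal R}\frac{\ell+b/r}{x_r},\qquad\text{where }\ell=(k+1)\log(1/p).
\]
Lemmas \ref{lem omega}, \ref{lem cover} and \ref{lem geometry} lead to our main result.

\begin{theorem}\label{thm main}
Assume (A1) and (A2). Let $\sigma$ be any function with $0\leq\sigma\leq s_k$, and let
\[
\tilde\ba(V)=\sum_C\max\big\{\sigma(C),\ |C|-u(C,\omega)\big\},
\]
summed over the components $C$ of $V\cap\bZ$ with $|C|>k$.
\begin{enumerate}
\item The bound $\tilde\ba$ is valid.
\item For all data, $\tilde\ba\geq\check\ba$ if $\sigma=s_k$, and $\tilde\ba\geq\underline\ba$ if $\sigma=\check s_k$.
\item There is a constant $K$, depending only on $d$, $\lambda$ and $\Lambda$, such that for all data and every cluster $C\subseteq\bZ$,
\[
|C|-\tilde\ba(C)\ \leq\ K\Delta(|\partial C|)\ \leq\ K\big\{2(k+1)+5p^{1/(2d)}|\partial C|\big\}.
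\]
\end{enumerate}
\end{theorem}

Part 3 gives (\ref{eq intro}). To see the size of the improvement, fix $p$, $\lambda$ and $\Lambda$, and let the mask grow with $k\to\infty$. By (\ref{eq ceiling}), the TDP from $\check\ba$ tends to 0 for all regions. The TDP from $\tilde\ba$ tends to 1 for all supra-threshold clusters with $k+|\partial C|=o(|C|)$. If also $p\to0$, then $k=o(|C|)$ suffices whatever the shape of $C$, because $|\partial C|\leq3^d|C|$.

Calculating $u(C,\omega)$ takes $O(|\mathcal R|\,|C|)$ time, where $|\mathcal R|\leq\log_2(1/p)$. For $d=3$ and $p=0.001$ we have $|\mathcal R|=3$. No simulation is needed, and once $k$ is given, $\Sigma$ enters only through $\lambda$ and $\Lambda$. With $\sigma(C)=\mathds1\{|C|>k\}$ the procedure takes time linear in $|V|$, gives a positive TDP to every significant cluster, and satisfies part 3.

\section{Upper bounds}

\subsection{The limit proposed for cluster extent thresholding}

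Let $k_W$ be the smallest extent threshold for the mask $W$. Theorem 8 of \citet{GG} bounds their full closed testing procedure,
\begin{equation}\label{eq full}
\min\{|V\setminus W|\colon W\subseteq M,\ \chi_{W\cap\bZ}\leq k_W\},
\end{equation}
by $s_{k_{M\setminus\bZ}}(V\cap\bZ)$. They go on to argue that this upper bound applies to every method that is positive on all significant clusters.

Theorem \ref{thm main} is compatible with their theorem, but disproves this extension. Fix $\lambda$, $\Lambda$ and a small $p$, and let $M$ be a growing cube, so that $k=k_M=O(\log m)$ by (\ref{eq logm}) below. Suppose that $\bZ$ is a cube of half the side length. Eventually $k_{M\setminus\bZ}\geq1$, so by (\ref{eq ceiling}) their upper bound allows $\bZ$ a TDP of at most $1-2^{-d}$. However, $\tilde\ba(\bZ)/|\bZ|\to1$.

\subsection{A limit for all methods}

The next theorem shows that $\Delta$ is the correct rate. It applies to all valid methods, including those that use the full scores or give up the classic findings.

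\begin{theorem}\label{thm optimal}
Assume (A2), let $M=\{0,\ldots,n-1\}^d$, let $\Omega$ be the largest model satisfying (A1), and let $k$ be the smallest integer satisfying (\ref{eq k}). There is a constant $K'$, depending only on $d$, $\alpha$, $\lambda$ and $\Lambda$, with the following property. If $p\leq1/K'$ and $b$ is an integer with $K'\leq k<b\leq\sqrt n$, then there is a $\rP\in\Omega$ such that, for every valid $\ba$, with probability at least $1-2\alpha$ the set $\bZ$ has a component $C$ with
\[
|C|>k,\qquad b\leq|\partial C|\leq K'b,\qquad|C|-\ba(C)\geq\Delta(|\partial C|)/K' .
\]
\end{theorem}

In this worst-case sense, keeping all classic findings costs at most a constant factor. For large $b$ the rate $\Delta(b)$ is of order $p^{1/d}b$, a scaling familiar from greedy lattice animals \citep{Martin}.

\section{Permutations and estimated reference fields}\label{sec perm}

When the null law comes from permutations or from an estimate of the smoothness, it depends on the data. Theorem \ref{thm general} then holds asymptotically in the number of subjects, provided that this law converges. Its limit has to be correct only on the inactive voxels.

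\begin{theorem}\label{thm asymp}
Fix $M$, $z$, the inactive set $N$, and a law $\rQ$ with $\rQ(\chi_{\bZ^*}>j)\neq\alpha$ for all $j$. Fix a second stage that depends on the data only through $\bZ$, with (\ref{eq second}) required only for $W=N$. Suppose that, along a sequence of experiments, $\bZ\cap N$ converges in distribution to $\bZ^*\cap N$, and that a data-dependent law $\hat{\mathbf Q}$ on the subsets of $M$ converges in probability to the law of $\bZ^*$. Calculate $\hat\ba$ using the smallest extent threshold and the weights given by $\hat{\mathbf Q}$. Then
\[
\liminf\rP\big(\hat\ba(V)\leq|V\setminus N|\text{ for all }V\subseteq M\big)\geq1-\alpha .
\]
\end{theorem}

Exchangeability by itself does not give an exact version. Suppose that the data are the supra-threshold sets $\bZ=\bZ_1,\ldots,\bZ_n$ under $n$ permutations, and that the model requires only that $\bZ_1\cap N_\rP,\ldots,\bZ_n\cap N_\rP$ are exchangeable. Let $\alpha n$ be an integer. The permutation threshold $\mathbf k_W$ is the $(\alpha n+1)$th largest of the numbers $\chi_{W\cap\bZ_i}$. We call $W$ \emph{untied} if exactly $\alpha n$ of these numbers exceed $\mathbf k_W$.

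\begin{theorem}\label{thm perm}
In this model, let $\ba$ be a valid, non-randomized bound that is positive on every component of $\bZ$ with more than $\mathbf k_M$ voxels. Then $\ba(V)\leq|V\setminus W|$ for all $V$ and all untied $W$ with $\chi_{W\cap\bZ}\leq\mathbf k_W$.
\end{theorem}

Apart from ties, such a bound cannot exceed (\ref{eq full}). The limit proposed by \citet{GG} is therefore essentially right if only exchangeability is known.

\section{Discussion}

Under a random field model, the ceiling on the separator bound is not a necessary price of cluster extent inference. A researcher can keep the usual thresholds, all significant clusters and all separator bounds, and still obtain TDP bounds with the optimal rate.

The results have several limitations. The exact guarantee uses (A1), which is stronger than the calibration assumption of \citet{GG}. Theorem \ref{thm perm} shows that some strengthening is needed. We uniformly improve the two bounds that they propose for use, $\check\ba$ and $\underline\ba$, but we do not claim to exceed (\ref{eq full}) on every data set. The optimality in Theorem \ref{thm optimal} concerns a model in which active scores may depend on the noise in any way, and smaller models may allow better rates. Finally, the constants in Theorem \ref{thm main} are large for smooth fields. At current image sizes we expect Lemma \ref{lem window}, with simulated weights, to be more useful. We have not compared the second stages on real data.

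\appendix
\section{Proofs of Theorems and Lemmas}\label{app}

\subsection{A Gaussian inequality}\label{app gauss}

Theorem 1 of \citet{Chen} states the following. Let $\mathbf y_1,\ldots,\mathbf y_n$ be centered, jointly Gaussian vectors whose joint covariance matrix $T$ has diagonal blocks $T_{ii}$. Let $\beta_i>0$ and let $f_i\geq0$ be measurable. If $T\preceq\mathrm{diag}(\beta_1T_{11},\ldots,\beta_nT_{nn})$, then
\begin{equation}\label{eq holder}
\rE\prod_if_i(\mathbf y_i)\leq\prod_i\big\{\rE f_i(\mathbf y_i)^{\beta_i}\big\}^{1/\beta_i}.
\end{equation}
If the matrix inequality is reversed, then so is (\ref{eq holder}).

Under (A2), take disjoint voxel sets $S_i\subseteq M$ and let $\mathbf y_i$ collect the variables $\boldsymbol\xi_{jv}$ with $v\in S_i$. Then $T$ and all $T_{ii}$ have their eigenvalues in $[\lambda,\Lambda]$, and $T_{ii}$ is the identity if $|S_i|=1$. For functions of the scores in the sets $S_i$ we thus have two inequalities.
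\begin{itemize}
\item The \emph{upper inequality} (\ref{eq holder}) holds with $\beta_i=\Lambda/\lambda$. For each single voxel we may use $\beta_i=\Lambda$ instead.
\item The reverse, \emph{lower inequality} holds with $\beta_i=\lambda/\Lambda$. For each single voxel we may use $\beta_i=\lambda$ instead.
\end{itemize}
In particular, (\ref{eq t}) is a product over voxels of factors whose $\Lambda$th powers have mean 1, so $\rE_\rQ\mathbf t_q(S)\leq1$.

\subsection{Proof of Lemma \ref{lem local}}

\begin{proof}
Fix $W$ and define the constants
\[
\bar w_v=\frac{\alpha-\alpha_0}m+\rE_\rQ\bigg[\frac{\mathds1\{v\in\bL,\ \chi_{W\cap\bZ^*}\leq k\}}{|\bL|}\bigg].
\]
The event $\{\chi_{W\cap\bZ^*}>k\}$ is contained in $\{\bL\neq\emptyset\}$, which has probability $\alpha_0$. Hence
\begin{equation}\label{eq budget}
\sum_{v\in M}\bar w_v=\alpha-\rQ(\chi_{W\cap\bZ^*}>k).
\end{equation}

Let $Y\subseteq M$ satisfy $\chi_{W\cap Y}\leq k$. Any cluster in $W\cap\bZ^*$ with more than $k$ voxels lies in $W\cap\bL$. If $\bL\subseteq Y$, no such cluster can exist, so $\chi_{W\cap\bZ^*}\leq k$. Therefore $w_v(Y)\leq\bar w_v$ for all $v$. Taking $Y=\bZ$ and using the monotonicity of $\btau_W$, we get
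\begin{equation}\label{eq oracle}
\{\bphi_W=1\}\subseteq\{\chi_{W\cap\bZ}>k\}\cup\{\btau_W(\bar w)=1\}.
\end{equation}
The right-hand side depends only on the scores in $W$. By (A1), (\ref{eq second}) and (\ref{eq budget}), it has probability at most $\alpha$.

With simulated weights, define $\bar w_v$ from the same simulations. Then (\ref{eq oracle}) still holds, (\ref{eq second}) applies conditionally on the simulations, and (\ref{eq budget}) holds in expectation.
\end{proof}

\subsection{Proof of Theorem \ref{thm general}}

\begin{proof}
The minimum exists because $\bphi_\emptyset=0$. By Lemma \ref{lem local}, $\bphi_{N_\rP}=0$ with probability at least $1-\alpha$, and then $\hat\ba(V)\leq|V\setminus N_\rP|$ for all $V$. If $\bphi_W=0$, then removing $V\setminus W$ from $V\cap\bZ$ leaves a subset of $W\cap\bZ$, whose components have at most $k$ voxels. Thus $|V\setminus W|\geq s_k(V\cap\bZ)$.
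\end{proof}

\subsection{Proof of Lemma \ref{lem deep}}

We use the van den Berg--Kesten--Reimer inequality \citep{Reimer}, extended to real variables by \citet{Arratia}. Let $F$ be an event determined by finitely many independent real variables. Then the probability that there are two disjoint sets of these variables, each of whose values force $F$, is at most the square of the probability of $F$.

\begin{proof}
The last claim holds because $w_v(Y)$ increases with $Y$. If $\bL$ has diameter at most $2k+2\rho$, then $\bL\subseteq D_v$ for all $v\in\bL$. Hence
\[
\sum_vw_v^\circ\geq\alpha-\rQ(\text{$\bL$ has diameter greater than $2k+2\rho$}).
\]
Each voxel of $\bL$ belongs to a cluster of exactly $k+1$ voxels in $\bZ^*$, which lies within distance $k$ of it. On the event in the display there are two such clusters at distance more than $2\rho$. They depend on disjoint sets of variables $\boldsymbol\eta_y$, and each forces $\chi_{\bZ^*}>k$. The event therefore has probability at most $\alpha_0^2\leq\alpha^2$.
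\end{proof}

\subsection{Proof of Lemma \ref{lem omega}}

\begin{proof}
Choose a cluster $S\subseteq C$ of exactly $k+1$ voxels. Since $S\subseteq\bZ$, (\ref{eq w}) gives $\bw(C)\geq\rQ(\bL=S)$. Put $M'=M\setminus(S\cup\partial S)$. We have $\bL=S$ whenever
\[
S\subseteq\bZ^*,\qquad\partial S\cap\bZ^*=\emptyset,\qquad\chi_{M'\cap\bZ^*}\leq k .
\]
The third event has probability at least $1-\alpha$. Apply the lower inequality to the single voxels of $(S\cup\partial S)\cap M$ and the set $M'$. This gives
\[
\rQ(\bL=S)\geq p^{|S|/\lambda}(1-p)^{|\partial S|/\lambda}(1-\alpha)^{\Lambda/\lambda}\geq\omega,
\]
because $|\partial S|\leq3^d(k+1)$.
\end{proof}

\subsection{Proof of Lemma \ref{lem window}}

\begin{proof}
We may assume $\bw(M)>0$. Let $\bphi_W=0$ with $W\neq\emptyset$. Then $\mathbf t_q(W\cap U)<|\mathcal U|/\bw(M)$. Taking logarithms,
\[
|W\cap U\cap\bZ|\log\frac qp\leq\Lambda\log\frac{|\mathcal U|}{\bw(M)}+|U\setminus\bZ|\log\frac{1-p}{1-q}.
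\]
This also holds for $W=\emptyset$. Now use $|V\setminus W|\geq|V|-|W\cap U\cap\bZ|$.
\end{proof}

\subsection{Proof of Lemma \ref{lem cover}}

We first collect some facts about boundaries. Since $d\geq2$, the complement of a cluster $C$ has one unbounded component. We call its other components \emph{holes}. The \emph{contour} of a component $F$ of the complement is $\Gamma_F=F\cap\partial C$. The contours partition $\partial C$. Write $\iota=(1,0,\ldots,0)$. Part 1 of the next lemma is classical, and we include the argument of \citet{Timar}.

\begin{lemma}\label{lem contour}
Let $F$ be a component of the complement of a cluster $C$, and let $g=|\Gamma_F|$.
\begin{enumerate}
\item The contour $\Gamma_F$ is a cluster.
\item The points that can be reached from any $o\in C$ by a path avoiding $\Gamma_F$ are exactly those outside $F$.
\item If $F$ is a hole and $y\in F$, or if $F$ is unbounded and $y\in C$, then $y+j\iota\in\Gamma_F$ for some $0\leq j<g$. If $F$ is a hole, then $|F|\leq g^d$.
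\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Gamma'$ be a component of $\Gamma_F$, and call an edge special if it joins $C$ to $\Gamma'$. If a triangle has a special edge, its third vertex lies in $C$ or in $\Gamma'$, so it has exactly two special edges. Every closed walk is a sum of triangles modulo 2. Indeed, diagonal steps can be replaced by axis steps by adding triangles, closed walks of axis steps are sums of unit squares, and a unit square is a sum of two triangles. Hence every closed walk uses special edges an even number of times. If $\Gamma'\neq\Gamma_F$, we could step from $C$ to $\Gamma'$, walk within $F$ to $\Gamma_F\setminus\Gamma'$, and return through $C$. This walk uses one special edge, a contradiction.

For part 2, every component of the complement has a neighbor in $C$, so $\mathbb Z^d\setminus F$ is connected. A path can enter $F$ only from $C$, and thus only at a point of $\Gamma_F$.

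For part 3, each closed half-line from $y$ parallel to a coordinate axis has points both inside and outside $F$, so it meets $\Gamma_F$. Thus $y$ lies in the smallest box containing $\Gamma_F$. By part 1 this box has at most $g$ points along each side. Both claims follow.
\end{proof}

We will generate contours at random. To \emph{draw at $y$} means the following. Choose $g\geq1$ with probability $2^{-g}$, and then $j$ uniformly from $\{0,\ldots,g-1\}$. Return the set of points visited by a random walk from $y+j\iota$ with $2(g-1)$ independent steps, each uniform on $\{-1,0,1\}^d$. A walk around a spanning tree visits a whole cluster of size $g$ in $2(g-1)$ steps. In the situation of Lemma \ref{lem contour}, part 3, a draw at $y$ therefore returns $\Gamma_F$ with probability at least
\begin{equation}\label{eq draw}
2^{-g}g^{-1}9^{-d(g-1)}\geq(4\cdot9^d)^{-g}.
\end{equation}

\begin{proof}[Proof of Lemma \ref{lem cover}]
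\emph{The second stage.} Fix $W\subseteq M$, $v\in M$ and $r\in\mathcal R$. All draws take place on the lattice of blocks. Let $o$ be the block of $v$. For a set $G$ of blocks let $[G]$ be the set of their voxels. Let $I(\Gamma)$ be the set of blocks that can be reached from $o$ by a path avoiding $\Gamma$, which is empty if $o\in\Gamma$. Generate a set $\mathbf S\subseteq W$, independently of the data, in four steps.
\begin{enumerate}
\item Mark each voxel of $W$ independently with probability $1-e^{-\delta}$, where $\delta=1/(3\Lambda r^d)$.
\item Draw $\Gamma$ at $o$ and set $G=I(\Gamma)$.
\item Visit the marked voxels in a fixed order. If the current one lies in $[G]$, draw a new $\Gamma$ at its block and replace $G$ by $G\cap I(\Gamma)$.
\item Return $\mathbf S=W\cap[G]$.
\end{enumerate}
Let $\mu_{W,v,r}$ be the law of $\mathbf S$, let $q_r=1/(2r^d)\geq2p$, and use (\ref{eq etest}) with
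\[
\mathbf e_v(W)=\frac1{|\mathcal R|}\sum_{r\in\mathcal R}\sum_{S\subseteq W}\mu_{W,v,r}(S)\,\mathbf t_{q_r}(S).
\]
This depends only on $W\cap\bZ$ and has $\rQ$-expectation at most 1.

\emph{The probability of approximating a cover.} Let $C$ be any cluster containing $v$. Put $U=[C_r]$, $t=|W\cap C|$ and $f=|U\setminus C|/r^d$, so that $g_r(C)=f+|\partial C_r|$. Let $h\leq|\partial C_r|$ be the number of holes of $C_r$. Consider the event that
\begin{itemize}
\item[(a)] no voxel of $U$ is marked;
\item[(b)] every hole $F$ of $C_r$ with $|W\cap[F]|>r^d$ contains a marked voxel;
\item[(c)] the first draw is the contour of the unbounded component of the complement of $C_r$, and each later draw is the contour of the hole containing the current voxel.
\end{itemize}
Events (a) and (b) concern disjoint sets of voxels. Since $\delta|W\cap U|\leq(t+f)/(3\Lambda)$ and $1-e^{-1/(3\Lambda)}\geq1/(4\Lambda)$, their joint probability is at least $e^{-(t+f)/(3\Lambda)}(4\Lambda)^{-h}$.

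Condition on marks satisfying (a) and (b). As long as the draws follow (c), Lemma \ref{lem contour}, part 2, shows that $G$ consists of $C_r$ and the holes whose contours have not been drawn. By (a), each draw in step 3 is then made at a block in such a hole. So (c) requires each contour at most once, and by (\ref{eq draw}) it has conditional probability at least $(4\cdot9^d)^{-|\partial C_r|}$.

When (a), (b) and (c) hold, the holes left in $G$ contain no marked voxel. By (b),
\begin{equation}\label{eq S}
W\cap U\subseteq\mathbf S\qquad\text{and}\qquad|\mathbf S\setminus U|\leq hr^d .
\end{equation}

\emph{The bound.} Now let $C\subseteq\bZ$. Every $S$ satisfying (\ref{eq S}) has $|S\cap\bZ|\geq t$ and $|S\setminus\bZ|\leq(f+h)r^d$. We have $\log(q_r/p)=x_r$ and, since $q_r\leq1/2$, also $\log\{(1-p)/(1-q_r)\}\leq2q_r=r^{-d}$. Thus $\Lambda\log\mathbf t_{q_r}(S)\geq x_rt-f-h$. It follows that
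\begin{align*}
\log\{|\mathcal R|\,\mathbf e_v(W)\}
&\geq\frac{x_rt-f-h}\Lambda-\frac{t+f}{3\Lambda}-h\log(4\Lambda)-|\partial C_r|\log(4\cdot9^d)\\
&\geq\frac{x_rt}{2\Lambda}-c\,g_r(C).
\end{align*}
In the last step we used $x_r\geq\log2>2/3$, $\Lambda\geq1$, and $c\geq1+\log(16\cdot9^d\Lambda)\geq4/3$. This holds for all $v\in C$ and all $r\in\mathcal R$.

If $\bphi_W=0$ and $W\neq\emptyset$, then $\sum_{v\in C}\bw_v\mathbf e_v(W)<1$. Hence, for every $r$,
\[
\bw(C)\exp\Big\{\frac{x_rt}{2\Lambda}-c\,g_r(C)\Big\}<|\mathcal R|,
\]
which gives $t\leq u(C,\bw(C))$. For $W=\emptyset$ the claim holds because $u(C,\bw(C))\geq0$.
\end{proof}

\subsection{Proof of Lemma \ref{lem geometry}}

\begin{proof}
The number $r^dg_r(C)$ counts the voxels outside $C$ in the blocks of $C_r\cup\partial C_r$. Each such voxel is within distance $2r$ of $C$. If it lies in the component $F$ of the complement of $C$, a shortest path from it to $C$ meets $\Gamma_F$, so it is within distance $2r$ of $\Gamma_F$.

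Let $g=|\Gamma_F|$. By Lemma \ref{lem contour} we can order $\Gamma_F$ so that each point after the first has an earlier neighbor. Each cube of radius $2r$ around such a point adds at most $d(4r+1)^{d-1}$ voxels to the earlier cubes. So $F$ contributes at most $(5r)^d+dg(5r)^{d-1}$ voxels. If $g\geq r$, this is at most $(d+5)(5r)^{d-1}g$. A hole with $g<r$ satisfies the same bound, since it has at most $g^d\leq r^{d-1}g$ voxels. Summing over the unbounded component and all holes, we obtain
\[
r^dg_r(C)\leq(5r)^d+(d+5)(5r)^{d-1}|\partial C|.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm main}}

\begin{proof}
Use the second stage of Lemma \ref{lem cover}, and let $\bphi_W=0$. Let $C$ be a component of $V\cap\bZ$ with $|C|>k$. Since $\chi_{W\cap C}\leq k$, we have $|C\setminus W|\geq s_k(C)\geq\sigma(C)$. By Lemmas \ref{lem omega} and \ref{lem cover}, also $|C\setminus W|\geq|C|-u(C,\omega)$. Summing over $C$ gives $|V\setminus W|\geq\tilde\ba(V)$. Hence $\tilde\ba\leq\hat\ba$, and part 1 follows from Theorem \ref{thm general}.

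Part 2 holds because $\check\ba$ and $\underline\ba$ are sums over components, to which components of size at most $k$ contribute zero.

For part 3, note that $x_r\leq\log(1/p)$, so that $\Delta(b)\geq k+1$. This gives the first inequality when $|C|\leq k$. For $|C|>k$ we have $|C|-\tilde\ba(C)\leq u(C,\omega)$. Since $p\leq1/4$ and $\alpha<1/2$,
\[
\ell\geq1,\qquad\log|\mathcal R|\leq\log(1/p)\leq\ell,\qquad\log(1/\omega)\leq(1+3^d+\Lambda)\,\ell/\lambda .
\]
Inserting these bounds and Lemma \ref{lem geometry} in (\ref{eq u}) gives $u(C,\omega)\leq K\Delta(|\partial C|)$, with
\[
K=2\Lambda\big\{c\,(d+5)5^{d-1}+1+(1+3^d+\Lambda)/\lambda\big\}.
\]

For the second inequality, let $r$ be the largest power of two with $r^d\leq(4p)^{-1/2}$. Then $pr^d\leq\sqrt p/2\leq1/4$, so $r\in\mathcal R$ and $x_r\geq\frac12\log(1/p)\geq\log2$. Also $1/r<2(4p)^{1/(2d)}\leq2\sqrt2\,p^{1/(2d)}$. Hence $\Delta(b)\leq2(k+1)+5p^{1/(2d)}b$.
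\end{proof}

\subsection{Proof of Theorem \ref{thm optimal}}

\begin{proof}
We construct $\rP$ so that a component of $\bZ$ actually contains the required number of inactive voxels. By taking $K'$ large we may assume that $1/p$, $k$ and $m$ exceed any given constants depending on $d,\alpha,\lambda,\Lambda$.

\emph{The extent threshold.} By the spanning tree argument before (\ref{eq draw}), $M$ contains at most $m9^{dk}$ clusters of size $k$. By the upper inequality each lies in $\bZ^*$ with probability at most $p^{k/\Lambda}$. Since $k$ is minimal, for $p\leq9^{-2d\Lambda}$ we have
\[
\alpha<\rQ(\chi_{\bZ^*}\geq k)\leq m9^{dk}p^{k/\Lambda}\leq mp^{k/(2\Lambda)}.
\]
For $k\geq1$ and $m\geq1/\alpha$ this gives
\begin{equation}\label{eq logm}
\ell\leq2k\log(1/p)\leq4\Lambda\log(m/\alpha)\leq8\Lambda\log m .
\end{equation}

\emph{Rows and cells.} Let $N_\rP$ be the set of voxels of $M$ whose coordinates are all even, and let their scores follow $\rQ$. Let $r$ be the smallest element of $\mathcal R$ with $b/r\leq\ell$ if there is one (Case 1), and $r=\max\mathcal R$ otherwise (Case 2). In both cases $r=1$ or $b/r>\ell/2\geq1$, so $r\leq b$.

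The mask contains at least $\lfloor n/(4b)\rfloor^d\geq8^{-d}\sqrt m$ disjoint cubes of side $4b$ whose lowest corners have even coordinates. In each we place a \emph{row} of $\lceil b/r\rceil$ consecutive \emph{cells}, starting at that corner and running along the first axis. A cell is a cube of side $2r$, so it has $r^d$ inactive voxels. The length of a row is between $2b$ and $4b$. Call a cell \emph{hit} if one of its inactive voxels is in $\bZ$. By the upper inequality this has probability at least
\begin{equation}\label{eq hit}
1-(1-p)^{r^d/\Lambda}\geq\frac{pr^d}{2\Lambda}=\frac{e^{-x_r}}{4\Lambda}\geq e^{-c_1x_r},\qquad c_1=\log_2(8\Lambda).
\end{equation}
We claim that there is a $c_2>0$, depending only on $d,\lambda,\Lambda$, such that each row has at least $c_2\Delta(b)$ hit cells with probability at least $m^{-1/4}$.

In Case 1 we have $\Delta(b)\leq2\ell/x_r$. Moreover $b/r\geq\ell/(3x_r)$. For $r>1$ this follows from $b/r>\ell/2$, and for $r=1$ from $b\geq k+1$ and $x_1\geq\frac12\log(1/p)$. Put $\varepsilon=\lambda/(32c_1\Lambda^2)\leq1/3$ and $s=\lfloor\varepsilon\ell/x_r\rfloor$, so that a row has at least $s$ cells. By the lower inequality, (\ref{eq hit}) and (\ref{eq logm}), its first $s$ cells are all hit with probability at least
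\[
\exp(-c_1x_rs\Lambda/\lambda)\geq\exp(-c_1\varepsilon\ell\Lambda/\lambda)\geq m^{-1/4}.
\]
Since $\ell/x_r\geq k+1\geq1/\varepsilon$, we have $s\geq\varepsilon\ell/(2x_r)\geq\varepsilon\Delta(b)/4$.

In Case 2 we have $\Delta(b)\leq3b/r$ and $pr^d>2^{-d-2}$. By (\ref{eq hit}), the fraction of hit cells in a row has mean at least $\theta=2^{-d-3}/\Lambda$. As this fraction is at most 1, it is at least $\theta/2$ with probability at least $\theta/2\geq m^{-1/4}$. The row then has at least $\theta\Delta(b)/6$ hit cells. This proves the claim.

Call a row \emph{good} if it has at least $c_2\Delta(b)$ hit cells. By the upper inequality, applied to the rows, the probability that no row is good is at most $\exp\{-\lambda m^{1/4}/(8^d\Lambda)\}\leq\alpha$.

\emph{The active voxels.} If no row is good, put $T=\emptyset$. Otherwise take the first good row, and use coordinates relative to its corner. Its \emph{spine} consists of its voxels of the form $(i,1,\ldots,1)$, which are active. In each hit cell of this row choose an inactive voxel $y\in\bZ$. Join $y+(1,\ldots,1)$ to the spine by a path of at most $2r$ voxels in the cell with constant first coordinate. This coordinate is odd, so the path is active. Let $T$ be the union of the spine and these paths. It is a cluster with $2b\leq|T|\leq8b$. Give the voxels of $T$ the score $z+1$, and all other active voxels the score $z-1$. This defines $\rP\in\Omega$.

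Suppose that there is a good row, and let $C$ be the component of $\bZ$ containing $T$. It has more than $k$ voxels, of which at least $c_2\Delta(b)$ are inactive. No two inactive voxels are neighbors, so $C\subseteq T\cup\partial T$, and $|\partial C|\leq5^d|T|\leq8\cdot5^db$. Every hyperplane orthogonal to the first axis that meets the spine also meets $\partial C$, so $|\partial C|\geq b$. By the definition of $\Delta$, we have $\Delta(|\partial C|)\leq8\cdot5^d\Delta(b)$.

With probability at least $1-2\alpha$ there is a good row and $\ba$ makes no error. In that case
\[
|C|-\ba(C)\geq|C\cap N_\rP|\geq\frac{c_2}{8\cdot5^d}\,\Delta(|\partial C|).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm asymp}}

\begin{proof}
Let $k$ be the smallest extent threshold for $\rQ$, and let $\varepsilon>0$. Since $\rQ(\chi_{\bZ^*}>j)\neq\alpha$ for all $j$, the threshold given by $\hat{\mathbf Q}$ equals $k$ with probability tending to one. For this $k$, the finitely many numbers $w_v(Y)$ are continuous functions of the law of $\bZ^*$. With probability tending to one, each estimate is therefore at most $w_v(Y)+\varepsilon$.

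On these events the argument for (\ref{eq oracle}), with $W=N$, shows that $\bphi_N=1$ implies $\chi_{N\cap\bZ}>k$ or $\btau_N((\bar w_v+\varepsilon)_{v\in M})=1$. This union is a fixed event determined by $\bZ\cap N$, which takes finitely many values. Its probability converges to its probability under $\rQ$, which is at most $\alpha+m\varepsilon$ by (\ref{eq second}) and (\ref{eq budget}). Let $\varepsilon\to0$, and note that $\hat\ba$ makes no error if $\bphi_N=0$.
\end{proof}

\subsection{Proof of Theorem \ref{thm perm}}

\begin{proof}
Suppose that, at some data point $(Z_1,\ldots,Z_n)$, we have $\ba(V)>|V\setminus W|$ for an untied $W$ with $\chi_{W\cap Z_1}\leq k_W$. Let $\boldsymbol\pi$ be a uniformly random permutation of $\{1,\ldots,n\}$. Let the data be $(Z_i)_i$ if $\boldsymbol\pi$ is the identity, and $(Z_{\boldsymbol\pi(i)}\cap W)_i$ otherwise. The restrictions to $W$ are exchangeable, so this defines a member of the model with inactive set $W$.

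With probability $\alpha$ we have $\chi_{W\cap Z_{\boldsymbol\pi(1)}}>k_W$. In that case $\boldsymbol\pi$ is not the identity, the threshold calculated on the full mask equals $k_W$, and the observed set has a larger component consisting of inactive voxels. So $\ba$ makes an error. With a further probability $1/n!$ the permutation is the identity, and $\ba$ makes an error at $V$. The total exceeds $\alpha$, contradicting validity.
\end{proof}

\begin{thebibliography}{}

\bibitem[Andreella et~al., 2023]{Andreella}
Andreella, A., Hemerik, J., Finos, L., Weeda, W., and Goeman, J. (2023). Permutation-based true discovery proportions for functional magnetic resonance imaging cluster analysis. \emph{Statistics in Medicine}, 42:2311--2340.

\bibitem[Arratia et~al., 2018]{Arratia}
Arratia, R., Garibaldi, S., and Hales, A.~W. (2018). The van den Berg--Kesten--Reimer operator and inequality for infinite spaces. \emph{Bernoulli}, 24:433--448.

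\bibitem[Blain et~al., 2022]{Blain}
Blain, A., Thirion, B., and Neuvial, P. (2022). Notip: Non-parametric true discovery proportion control for brain imaging. \emph{NeuroImage}, 260:119492.

\bibitem[Chen et~al., 2015]{Chen}
Chen, W.-K., Dafnis, N., and Paouris, G. (2015). Improved H\"older and reverse H\"older inequalities for Gaussian random vectors. \emph{Advances in Mathematics}, 280:643--689.

\bibitem[Clerico et~al., 2026]{Clerico}
Clerico, E., Ota, H., and Imaizumi, M. (2026). Local simultaneous true-discovery bounds. arXiv:2612.07282.

\bibitem[Dmitrienko et~al., 2008]{Dmitrienko}
Dmitrienko, A., Tamhane, A.~C., and Wiens, B.~L. (2008). General multistage gatekeeping procedures. \emph{Biometrical Journal}, 50:667--677.

\bibitem[Durand et~al., 2020]{Durand}
Durand, G., Blanchard, G., Neuvial, P., and Roquain, E. (2020). Post hoc false positive control for structured hypotheses. \emph{Scandinavian Journal of Statistics}, 47:1114--1148.

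\bibitem[Fisher et~al., 1984]{Fisher}
Fisher, D.~S., Fr\"ohlich, J., and Spencer, T. (1984). The Ising model in a random magnetic field. \emph{Journal of Statistical Physics}, 34:863--870.

\bibitem[Friston et~al., 1994]{Friston}
Friston, K.~J., Worsley, K.~J., Frackowiak, R.~S., Mazziotta, J.~C., and Evans, A.~C. (1994). Assessing the significance of focal activations using their spatial extent. \emph{Human Brain Mapping}, 1:210--220.

\bibitem[Genovese and Wasserman, 2006]{Genovese}
Genovese, C.~R. and Wasserman, L. (2006). Exceedance control of the false discovery proportion. \emph{Journal of the American Statistical Association}, 101:1408--1417.

\bibitem[Goeman and Finos, 2012]{Finos}
Goeman, J.~J. and Finos, L. (2012). The inheritance procedure: multiple testing of tree-structured hypotheses. \emph{Statistical Applications in Genetics and Molecular Biology}, 11(1).

\bibitem[Goeman et~al., 2023]{GG}
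Goeman, J.~J., G\'orecki, P., Monajemi, R., Chen, X., Nichols, T.~E., and Weeda, W. (2023). Cluster extent inference revisited: quantification and localisation of brain activity. \emph{Journal of the Royal Statistical Society B}, 85:1128--1153. arXiv:2208.04780.

\bibitem[Goeman and Solari, 2010]{GS10}
Goeman, J.~J. and Solari, A. (2010). The sequential rejection principle of familywise error control. \emph{Annals of Statistics}, 38:3782--3810.

\bibitem[Goeman and Solari, 2011]{GS11}
Goeman, J.~J. and Solari, A. (2011). Multiple testing for exploratory research. \emph{Statistical Science}, 26:584--597.

\bibitem[Hayasaka and Nichols, 2003]{Hayasaka}
Hayasaka, S. and Nichols, T.~E. (2003). Validating cluster size inference: random field and permutation methods. \emph{NeuroImage}, 20:2343--2356.

\bibitem[Martin, 2002]{Martin}
Martin, J.~B. (2002). Linear growth for greedy lattice animals. \emph{Stochastic Processes and their Applications}, 98:43--66.

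\bibitem[Peierls, 1936]{Peierls}
Peierls, R. (1936). On Ising's model of ferromagnetism. \emph{Proceedings of the Cambridge Philosophical Society}, 32:477--481.

\bibitem[Peyrouset et~al., 2025]{Peyrouset}
Peyrouset, N., Neuvial, P., and Thirion, B. (2025). Cluster size matters: a comparative study of Notip and pARI for post hoc inference in fMRI. arXiv:2511.02422.

\bibitem[Reimer, 2000]{Reimer}
Reimer, D. (2000). Proof of the van den Berg--Kesten conjecture. \emph{Combinatorics, Probability and Computing}, 9:27--32.

\bibitem[Rosenblatt et~al., 2018]{Rosenblatt}
Rosenblatt, J.~D., Finos, L., Weeda, W.~D., Solari, A., and Goeman, J.~J. (2018). All-resolutions inference for brain imaging. \emph{NeuroImage}, 181:786--796.

\bibitem[Tim\'ar, 2013]{Timar}
Tim\'ar, \'A. (2013). Boundary-connectivity via graph theory. \emph{Proceedings of the American Mathematical Society}, 141:475--480.

\bibitem[Tran et~al., 2026]{Tran}
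Tran, N., Leung, D., and Hemerik, J. (2026). Interpolation and coherence in multiple testing. arXiv:2610.18205.

\bibitem[Vesely et~al., 2023]{Vesely}
Vesely, A., Finos, L., and Goeman, J.~J. (2023). Permutation-based true discovery guarantee by sum tests. \emph{Journal of the Royal Statistical Society B}, 85:664--683.

\bibitem[Vovk and Wang, 2021]{Vovk}
Vovk, V. and Wang, R. (2021). E-values: calibration, combination and applications. \emph{Annals of Statistics}, 49:1736--1754.

\end{thebibliography}
\end{document}
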